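# Can Less be Exact? The Optimal Cost of Balancing Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Inserting label noise can equalize the noise rates of all classes and groups, after which a learner no longer needs the original rates. The amount to insert, however, depends on those rates. We show that balancing can nevertheless be done *exactly*, without clean labels, and we determine its cost. Our procedure reads triples of noisy labels that share a true label. It then relabels $n$ training examples so that the new labels have precisely the law of independent symmetric noise at a prescribed rate. It reads $(R+o(1))n$ triples in expectation, where $R$ is an explicit supremum of ratios of Kullback–Leibler divergences, and every exact procedure needs at least $Rn$. One procedure is optimal at all values of the unknown noise simultaneously. The proof determines the amortized cost of every smooth Bernoulli factory with probabilities bounded away from 0 and 1. This answers, for smooth functions, a question posed by Nacu and Peres in 2005.

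## 1 Introduction

Liu and Wang [1] proposed to treat uneven label noise by adding more of it. Once the noise rates are equal, the error caused by mis-specifying them disappears from their accuracy and fairness guarantees. But their algorithm, Noise+, chooses its flipping probability from empirical agreements among triples of neighboring labels. That probability is an estimate, so mis-specification returns at this step. We ask whether it can be removed altogether, and at what cost. Three observations lead to the answer.

**Observation I: Flipping at an estimated rate never balances exactly.** All flips share one estimation error, which makes the new labels dependent. Apart from one special case, no other use of a fixed number of triples works either (Proposition 4).

**Observation II: Estimation error can replace inserted randomness.** The fraction of labels flipped by the ideal procedure fluctuates on the scale $n^{-1/2}$. So does an estimate made from order $n$ triples. We let the estimate supply part of the required fluctuation and insert only the remainder.

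**Observation III: A sampler that barely overshoots can be repaired.** Suppose no outcome is much more likely than it should be, under any parameter. Then a rarely used routine can supply the missing probability. Preventing overshoot, including under distant parameters, determines the cost.

We turn these observations into an algorithm, Noise=, and obtain the following results.

- For any number of classes and groups, unknown label noise can be converted exactly into known symmetric noise. We find the optimal number of triples per example, including the constant (Theorem 5).
- Less informative labels are cheaper. Keeping signal level $\lambda$ costs order $\lambda^2$ triples per example, whereas treating the examples separately costs at least order $\lambda$ (Corollary 6).
- We find the optimal rate for turning samples of one unknown distribution into exact samples of another, both with auxiliary randomness (Theorem 9) and without it (Theorem 13).

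The Appendix contains the proofs.

### 1.1 Related work

Loss correction [2, 3] and fairness correction [4] take the noise rates as input. Three conditionally independent labels identify those rates [5, 6], and nearest neighbors can supply such triples [7]. Recent estimators come with performance guarantees [8]. Adding noise to equalize rates appears in PAC learning in [9], and [1] develops it as a pre-processing step. These methods use known, guessed or estimated rates. None produces exactly symmetric noise from unknown rates.

A Bernoulli factory tosses an $f(p)$-coin using a $p$-coin, with $p$ unknown [10, 11]. Existence and tail bounds are well understood [12, 13, 14], with extensions to dice [15]. For a single output, Huber [16] and Mendo [17] match information-theoretic lower bounds up to constant factors for special families of functions. For many outputs, the optimal rate is known when $f$ is constant [18, 19]. Nacu and Peres [12] asked whether the entropy bound is attainable for other $f$, and singled out $f(p)=p^2$. Our lower bound is a standard change of measure. The matching algorithm is, to our knowledge, new.

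The Gaussian matching in Observation II comes from Le Cam's comparison of experiments [20], where it yields approximate simulation. Exact comparison of large samples has been studied for finitely many parameter values and a fixed sample size [21, 22]. We need a continuum of parameters and a random sample size.

## 2 Preliminaries

An example has features $X$, an observed group $Z$ from a finite set, and a hidden label $Y\in\{1,\dots,K\}$. Put $\pi_{z,y}=\mathbb P(Z=z,Y=y)>0$. Given $(X,Z,Y)$, the noisy label $\tilde Y$ has law $T_Z(Y,\cdot)$. Each stochastic matrix $T_z$ has positive entries and diagonal entries above $1/2$, so it is invertible. The law of the features is arbitrary.

The parameter $\theta=(\pi,T)$ is unknown and lies in a known set $\Theta$. We take $\Theta$ to be a *smooth compact domain*: the closure of a bounded open set with smooth boundary, in free coordinates. Every compact set of parameters lies in such a domain.

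**Data.** We have $n$ independent training examples $(X_i,Z_i,\tilde Y_i)$. We may also draw held-out *triples*, independent of each other and of the training set. A triple consists of a group and three noisy labels of one hidden label:
$$Q_\theta(z,i,j,k)=\sum_y\pi_{z,y}\,T_z(y,i)\,T_z(y,j)\,T_z(y,k).$$
This is the law behind the 2-NN agreements of [1]. It also describes three independent annotations of one item.

**Exact balancing.** Symmetric noise with signal level $\lambda$ is the matrix $S_\lambda=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/K$. For two classes, its noise rate is $(1-\lambda)/2$. The target $\lambda=\lambda(\theta)\in(0,1]$ may depend on $\theta$. The main case is a known constant.

**Definition 1.** A *balancer* sees the training data, draws an almost surely finite number $N$ of triples one at a time, and returns labels $\hat Y_1,\dots,\hat Y_n$. It is *exact* if, for every $\theta\in\Theta$ and every fixed list $(x_i,z_i,y_i)_{i\le n}$, the $\hat Y_i$ are independent with laws $S_{\lambda}(y_i,\cdot)$. Probabilities are over the original noise, the triples and the balancer's coins.

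Call $c=(z,\tilde y)$ the *cell* of an example, and let $w_\theta(c)$ be its probability. Let $G_\theta(c)$ be row $\tilde y$ of $T_z^{-1}S_\lambda$.

**Lemma 2.** *A balancer is exact if and only if, for all $\theta$ and all training data, the new labels are conditionally independent with laws $G_\theta(c_i)$.*

Thus $G_\theta\ge0$ is necessary even when $\theta$ is known. We call $\lambda$ *admissible* if it is smooth and each entry of $G_\theta$ is either positive throughout $\Theta$ or identically zero. Every sufficiently small constant is admissible.

For two classes and one group with noise rates $e_\pm$, the condition $G_\theta\ge0$ says that the new rate is at least $\max(e_+,e_-)/(1+|e_+-e_-|)$. This is the rate that Noise+ aims for. It is admissible when $e_+-e_-$ has a fixed nonzero sign on $\Theta$.

**Notations.** $D$ is Kullback–Leibler divergence, $H$ is entropy in bits, and smooth means $C^\infty$. The *type* of a sequence is its empirical distribution. We count observations, not arithmetic operations.

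## 3 Exact balancing removes the mis-specification error

With a constant target, the relabeled data have the same law as data collected under known symmetric noise. Every finite-sample statement about that model therefore holds unchanged, for any downstream algorithm. The following consequences concern accuracy and fairness.

**Proposition 3.** *After exact balancing, every fixed classifier $h$ satisfies*
$$\mathbb P(h(X)=j,\hat Y=y\mid Z)=\lambda\,\mathbb P(h(X)=j,Y=y\mid Z)+\tfrac{1-\lambda}{K}\,\mathbb P(h(X)=j\mid Z).$$
*In particular, $\mathbb P(h(X)=\hat Y)=\lambda\,\mathbb P(h(X)=Y)+(1-\lambda)/K$. If the groups have equal class proportions, then $h$ satisfies equalized odds for $\hat Y$ if and only if it does for $Y$.*

### 3.1 Why do the obvious procedures fail?

**Proposition 4.**

1. *For $n\ge2$, no exact balancer first chooses estimates $\hat G(c)$ and then draws the labels independently from $\hat G(c_i)$.*
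2. *No exact balancer has bounded $N$ if $\lambda$ is constant, or $K\ge3$, or there are at least two groups.*
3. *For two classes and one group, two triples per example give an exact balancer for some unknown $\lambda(\theta)>0$.*

In general, then, the number of triples must be random. We minimize its expectation.

## 4 Exact balancing has a sharp cost

Define
$$R(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\sum_c w_\theta(c)\,D\big(G_\theta(c)\,\|\,G_{\theta'}(c)\big)}{D(Q_\theta\,\|\,Q_{\theta'})}.$$

**Theorem 5.** *Let $\lambda$ be admissible. Then $R$ is bounded, and every exact balancer satisfies $\mathbb E_\theta N\ge nR(\theta)$ for all $n$ and $\theta$. There are exact balancers, one for each $n$, such that*
$$\mathbb E_\theta N=\big(R(\theta)+o(1)\big)\,n\qquad\text{uniformly over }\theta\in\Theta.$$

The numerator of $R$ is the evidence against $\theta'$ carried by one ideal relabeling. The denominator is the evidence carried by one triple. The theorem says that having enough evidence against each alternative separately suffices to reproduce the whole law.

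**Corollary 6.** *For constant targets $\lambda\to0$, the cost $R(\theta)$ is of order $\lambda^2$. Running a one-example exact balancer separately on each example costs at least a constant times $\lambda$ per example.*

So any single-output Bernoulli factory, applied example by example, loses an unbounded factor as $\lambda\to0$.

## 5 Sampling exactly without knowing the parameter

By Lemma 2, balancing is a sampling problem. We solve that problem in general.

**Definition 7.** A *regular model* consists of a smooth compact domain $\Theta$ and two maps, defined and smooth near $\Theta$. They give positive probability vectors $Q_\theta$ and $f_\theta$ on finite sets $\mathcal A$ and $\mathcal B$. The map $\theta\mapsto Q_\theta$ is injective and has injective differential. An *exact sampler* reads an almost surely finite number $N$ of independent observations from $Q_\theta$ and outputs a sequence with law $f_\theta^{\otimes n}$, for every $\theta\in\Theta$.

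**Lemma 8.** *The law of a triple is injective in $\theta$ and has injective differential.*

**Theorem 9.** *In a regular model, the function*
$$R_f(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{D(f_\theta\|f_{\theta'})}{D(Q_\theta\|Q_{\theta'})}$$
*is bounded, and the following hold.*

1. *Every exact sampler has $\mathbb E_\theta N\ge nR_f(\theta)$. For $r<R_f(\theta)$, it also has $\mathbb P_\theta(N\le rn)\le3e^{-cn}$, where $c>0$ depends only on the model, $\theta$ and $r$.*
2. *There are exact samplers with $\mathbb E_\theta N=(R_f(\theta)+o(1))n$ uniformly over $\Theta$.*

### 5.1 A draft that barely overshoots

On each simplex we use all but the last entry as coordinates. Let $\Delta$ be the simplex on $\mathcal A$, and put $m=|\mathcal B|-1$. For a probability vector $\mu$, let $\Sigma(\mu)=\operatorname{diag}(\mu)-\mu\mu^\top$. For positive $\mu$, put $\|u\|_\mu^2=u^\top\Sigma(\mu)^{-1}u$, the Fisher metric. Let $U_\eta$ be the closed $\eta$-neighborhood of $Q_\Theta=\{Q_\theta:\theta\in\Theta\}$.

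We first extend the target and the cost to all empirical distributions.

**Lemma 10.** *There is a smooth map $F$ from $\Delta$ to positive probability vectors with $F(Q_\theta)=f_\theta$ on $\Theta$ and the following property. For every $\varepsilon>0$ there are $\eta>0$ and a continuous $r_0:\Delta\to(0,\infty)$ such that $U_\eta$ lies in the interior of $\Delta$, $r_0(Q_\theta)\le R_f(\theta)+2\varepsilon$ on $\Theta$, and*
$$D(F(\mu)\|F(q))\le r_0(\mu)\,D(\mu\|q)\qquad(\mu\in\Delta,\ q\in U_\eta).\tag{1}$$

Fix $\gamma\in(0,1/4)$ and put $r=r_0/(1-2\gamma)$. Let $J$ be the Jacobian of $F$ at $\mu$. For $\mu$ in the interior of $U_\eta$, letting $q\to\mu$ in (1) gives $\|Ju\|^2_{F(\mu)}\le r_0(\mu)\|u\|_\mu^2$. Equivalently, $J\Sigma(\mu)J^\top\preceq r_0(\mu)\Sigma(F(\mu))$. For such $\mu$ set
$$V(\mu)=(1-\gamma)\Sigma(F(\mu))-J\Sigma(\mu)J^\top/r(\mu),$$
and elsewhere set $V(\mu)=\Sigma(F(\mu))$. Then $\gamma\Sigma(F(\mu))\preceq V(\mu)\preceq\Sigma(F(\mu))$ everywhere. The matrix $V$ is the covariance left to insert after estimation error has supplied its share.

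**The draft.** Let $\hat q_t$ be the type of the first $t$ observations. Stop at the first $t=N$ with $t\ge n\,r(\hat q_t)$. With $\mu=\hat q_N$, draw a type $\tau$ of length-$n$ sequences over $\mathcal B$ from
$$k(\tau\mid\mu)\ \propto\ \exp\!\big(-\tfrac n2v^\top V(\mu)^{-1}v\big)\,\mathbb 1\{|v|\le n^{-1/3}\},\qquad v=\tau-F(\mu).$$

Let $A_q$ be the law of $\tau$ when the observations have law $q$. Let $P_q$ be the law of the type of $n$ independent draws from $F(q)$. Put
$$\rho_\tau(q)=A_q(\tau)/P_q(\tau),\qquad \zeta=\sqrt n\,(\tau-F(q)),\qquad |\zeta|_\infty=\max_{b\in\mathcal B}|\zeta_b|.$$

**Lemma 11.** *Fix $\delta\in(0,1/2)$. For every sufficiently small $\gamma$, and then every sufficiently large $n$, all $\tau$ and all $q\in U_{\eta/4}$ satisfy:*

- *(a) $\rho_\tau(q)\le1+\delta/2$;*
- *(b) $\rho_\tau(q)\ge1-\delta$ if $|\zeta|_\infty\le\log(1/\delta)$;*
- *(c) $\|\nabla^j\rho_\tau(q)\|\le\delta n^{j/2}$ for $j=1,2,3$.*

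### 5.2 Our solution: Noise=

The repair uses coins whose probabilities vary quickly with $q$ and may be very small. The next lemma provides them. Its proof combines randomized debiasing [23] with the reverse-martingale and higher-order ideas of [12, 13, 14].

**Lemma 12.** *Let $s\ge1$, and let $\alpha:\Delta\to(0,1/2]$ be smooth with $\|\nabla^j\log\alpha\|\le s^j$ for $j=1,2,3$. One algorithm tosses an exact $\alpha(q)$-coin for every $q\in\Delta$, using at most $Cs^2$ observations in expectation. The constant $C$ depends only on $|\mathcal A|$.*

In particular, one draw from a smooth positive vector $F'(q)$ costs $O(1)$: repeatedly propose a uniform $b$ and accept it with probability $F'_b(q)/2$. We call this a *direct draw*.

For $b\in\mathcal B$ and $\sigma=\pm1$, obtain $F^{b,\sigma}$ from $F$ by multiplying entry $b$ by $e^{\sigma/\sqrt n}$ and renormalizing. The likelihood ratio of a type $\tau$ under this tilt is
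$$\Lambda^{b,\sigma}_\tau(q)=e^{\sigma\sqrt n\,\tau_b}\big(1+F_b(q)(e^{\sigma/\sqrt n}-1)\big)^{-n}.$$
Let $\Lambda_\tau$ be its average over $(b,\sigma)$, and define
$$\psi_\tau=\frac{1-(1-\delta)\rho_\tau}{\delta},\qquad \alpha_\tau=\frac{\psi_\tau}{24|\mathcal B|\,\Lambda_\tau}.$$
These are known functions of the unknown $q$.

> **Algorithm 1 (Noise=).**
>
> 1. With probability $1-\delta$, obtain $\tau$ from the draft.
> 2. Otherwise, repeat the following with fresh observations until a type is accepted. Choose $(b,\sigma)$ uniformly and make $n$ direct draws from $F^{b,\sigma}(q)$. Accept their type $\tau$ with probability $\alpha_\tau(q)$, using Lemma 12.
> 3. Output a uniformly random sequence of type $\tau$.

To balance labels, we take $f_\theta$ to be a product of the rows $G_\theta(c)$, in proportions matching the training set.

## 6 The question of Nacu and Peres

Nacu and Peres [12] consider a closed interval $[p_0,p_1]\subset(0,1)$ and a continuous $f:[p_0,p_1]\to(0,1)$. An algorithm with no other randomness converts a stream of independent $p$-coins into a stream of independent $f(p)$-coins. Its *rate* is the limiting expected number of outputs per input, and cannot exceed $H(p)/H(f(p))$. They ask whether this bound can be approached uniformly in $p$.

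**Theorem 13.** *Let $p_0<p_1$ and let $f$ be smooth. No algorithm has rate greater than*
$$\min\left\{\frac{H(p)}{H(f(p))},\ \inf_{p'\in[p_0,p_1]\setminus\{p\}}\frac{D(p\|p')}{D(f(p)\|f(p'))}\right\}$$
*at any $p$, where a zero denominator gives $+\infty$. There are algorithms whose rates approach this function uniformly on $[p_0,p_1]$.*

So the entropy bound is attainable exactly when the first term never exceeds the second.

**The example $f(p)=p^2$.** Both $D(p^2\|p'^2)$ and $D(p\|p')$ vanish at $p'=p$. The ratio of their derivatives in $p'$ is $2(p+p')/(1+p')$, which increases with $p'$. The ratio of the divergences is a weighted average of this function between $p$ and $p'$, so it also increases. Hence, for $p<p_1$,
$$R_f(p)=D(p^2\|p_1^2)\big/D(p\|p_1).$$
At $p=1/2$ with $p_1=0.9$, the optimum is about $1.44$ inputs per output. The entropy bound gives only $0.81$, and the Cramér–Rao bound gives $4/3$. Neither classical bound is tight.

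## 7 Concluding Remarks

Increasing-to-balancing can be carried out with no mis-specification error, and its cost is the ratio $R(\theta)$.

The result assumes held-out triples that follow the model exactly, and a known compact parameter set. We have not bounded the $o(1)$ term or the arithmetic cost. We also leave open the optimal cost when triples overlap the training set, and the rate in Theorem 13 for functions that are not smooth.

## Appendix A: Omitted Proofs

The proofs follow the order of the statements. Logically, Lemmas 10–12 give Theorem 9, which gives Theorems 5 and 13.

### A.1 Proof for Lemma 2

Fix the features and groups. Let $M_\theta$ be the transition matrix from the noisy label vector to the new label vector. Exactness says $(\bigotimes_iT_{z_i})M_\theta=S_\lambda^{\otimes n}$. This is equivalent to $M_\theta=\bigotimes_i(T_{z_i}^{-1}S_\lambda)$. ∎

### A.2 Proof for Proposition 3

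Given $(X,Z,Y)$, the label $\hat Y$ has the law of a variable that equals $Y$ with probability $\lambda$ and is otherwise uniform. This gives both identities.

With equal class proportions, $Y$ and $\hat Y$ are each independent of $Z$. Equalized odds for either label then means that its joint table with $h(X)$ is the same in all groups. The two tables differ by multiplication by the invertible matrix $S_\lambda$. ∎

### A.3 Proof for Proposition 4

(1) Fix training data with two examples in cell $c$. By Lemma 2, each entry of $\hat G(c)$ has mean $g$ and second moment $g^2$, where $g$ is the corresponding entry of $G_\theta(c)$. Thus $\hat G(c)=G_\theta(c)$ almost surely under $\theta$.

Since every $Q_\theta$ is positive, the laws of the stopped transcript have the same null sets. So $G_\theta$ is constant on $\Theta$. Then $T_z=S_{\lambda(\theta)}M_z$ for a fixed matrix $M_z$, and $T_z$ lies on a line. This contradicts $\Theta$ having interior.

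(2) If $N$ is bounded, Lemma 2 shows that $G_\theta$ is a polynomial function of $Q_\theta$. Write $T_z^{-1}S_{\lambda(\theta)}=\Gamma_z(Q_\theta)$. The identity $T_z\Gamma_z(Q_\theta)=S_{\lambda(\theta)}$ shows that $\lambda$ is a polynomial. As $\Theta$ has interior, the identity extends to the entire affine parameter space.

Obtain $\theta^*$ from $\theta$ by swapping the hidden classes 1 and 2 in one group. Then $Q_{\theta^*}=Q_\theta$, so $S_{\lambda(\theta^*)}$ equals $S_{\lambda(\theta)}$ with its first two rows swapped.

In each of the three cases, $\lambda(\theta^*)=\lambda(\theta)$. This follows from constancy, from the unchanged third row, or from the unchanged second group, respectively. Hence two rows of $S_{\lambda(\theta)}$ coincide, forcing $\lambda=0$, a contradiction.

(3) Use labels $\pm1$, and let $\nu_y=\mathbb E[\tilde Y\mid Y=y]$ and $v=\operatorname{Var}(\nu_Y)>0$. For each example take a fresh triple $(A_1,A_2,A_3)$ and one label $B$ from another fresh triple. Set
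$$W=2(A_1A_2-A_1B)\tilde Y-(A_1A_2A_3-A_1A_2B),\qquad |W|\le6.$$
The first bracket has mean $v$. The second has mean $\operatorname{Cov}(\nu_Y^2,\nu_Y)=v(\nu_++\nu_-)$. Therefore $\mathbb E[W\mid Y=y]=v(\nu_+-\nu_-)y$. Output a random sign with mean $W/6$. ∎

### A.4 Proof for Theorem 5

Write $D_c=D(G_\theta(c)\|G_{\theta'}(c))$ and $D_Q=D(Q_\theta\|Q_{\theta'})$. Restrict each row of $G$ to its support. By Lemma 8 and Theorem 9, all ratios $D_c/D_Q$ are uniformly bounded, so $R$ is bounded.

Condition on the training data. Lemma 2 and inequality (2) below give $D_Q\,\mathbb E_\theta[N\mid\text{data}]\ge\sum_iD_{c_i}$. Averaging and taking the supremum over $\theta'$ proves the lower bound.

For the upper bound, fix a large integer $\ell$. Let $n_c$ count the examples in cell $c$, and put $\ell_c=\lfloor\ell n_c/n\rfloor$. Use Theorem 9 to draw $\lfloor n/\ell\rfloor$ independent copies of
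$$f_\theta=\bigotimes_cG_\theta(c)^{\otimes\ell_c}.$$
This supplies at most $n_c$ labels for cell $c$, and leaves $O(n/\ell+\ell)$ examples in total. Label those by direct draws, extending each row by Lemma 10. The balancer is exact by Lemma 2.

For fixed $\ell$ there are finitely many vectors $(\ell_c)$, so the error term of Theorem 9 is uniform over them. The conditional expected cost per example is at most
$$\sup_{\theta'}\frac{\sum_c(n_c/n)D_c}{D_Q}+O(1/\ell)+o(1).$$
The supremum is at most $R(\theta)+O(\sum_c|n_c/n-w_\theta(c)|)$, whose mean is $R(\theta)+O(n^{-1/2})$. Let $\ell$ grow sufficiently slowly with $n$. ∎

### A.5 Proof for Corollary 6

We have $T_z^{-1}S_\lambda=\lambda T_z^{-1}+(1-\lambda)\mathbf 1\mathbf 1^\top/K$. So $G_\theta(c)-G_{\theta'}(c)=\lambda u_c(\theta,\theta')$, where $u_c$ does not depend on $\lambda$. For small $\lambda$, all entries are near $1/K$, and $D_c$ is within constant factors of $\lambda^2|u_c|^2$. Hence $R/\lambda^2$ is within constant factors of its value at one fixed small $\lambda$. That value is finite by Theorem 5, and positive because $T$ varies over $\Theta$.

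Given one training example, the probability of drawing any triple does not depend on $\theta$. Neither does the output law when none is drawn. That probability is therefore at least the total variation distance $\lambda\|u_c\|_1/2$. Choose $c$ and $\theta'$ with $u_c\ne0$. ∎

### A.6 Proof for Lemma 8

We use the spectral argument of [6]. Fix a group $z$, and write $T=T_z$ and $\Pi=\operatorname{diag}(\pi_{z,\cdot})$. The slices of $Q_\theta$ are
$$M_k=(Q_\theta(z,i,j,k))_{i,j}=T^\top\Pi\operatorname{diag}(T(\cdot,k))\,T.$$
Their sum is $M=T^\top\Pi T$, so $M^{-1}M_k=T^{-1}\operatorname{diag}(T(\cdot,k))\,T$.

This matrix has exactly one eigenvalue above $1/2$, and it is simple. Its left eigenvector, normalized to sum to one, is row $k$ of $T$. Then $\Pi=T^{-\top}MT^{-1}$. This recovers $\theta$ from $Q_\theta$. Simple eigenvectors depend smoothly on the matrix, so the recovery is a smooth local left inverse. The differential is therefore injective. ∎

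### A.7 Proof for Theorem 9

Boundedness of $R_f$ is shown in A.8. Write $D_f=D(f_\theta\|f_{\theta'})$.

**Lower bounds.** Suppose $\mathbb E_\theta N<\infty$. By Wald's identity, the divergence between the stopped transcripts under $\theta$ and $\theta'$ is $D_Q\,\mathbb E_\theta N$. Data processing gives
$$D(\text{output under }\theta\,\|\,\text{output under }\theta')\le D_Q\,\mathbb E_\theta N.\tag{2}$$
For an exact sampler the left side is $nD_f$, which proves the first claim.

For $r<R_f(\theta)$, choose $\theta'$ and $\xi>0$ with $rD_Q+3\xi\le D_f$. Consider log-likelihood ratios of $\theta$ against $\theta'$. Let $E_1$ be the event that this ratio for the first $\lfloor rn\rfloor$ observations is at most $n(rD_Q+\xi)$. Let $E_2$ be the event that this ratio for the output is at least $n(D_f-\xi)$.

By Hoeffding's inequality, each event fails with exponentially small probability under $\theta$. Two changes of measure give
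$$\mathbb P_\theta(N\le rn,E_1,E_2)\le e^{n(rD_Q+\xi)}\,\mathbb P_{\theta'}(E_2)\le e^{n(rD_Q-D_f+2\xi)}\le e^{-n\xi}.$$

**Upper bound.** We choose $\varepsilon,\delta,\gamma,n$ in this order, with $\gamma$ and $n$ as in Lemma 11 and $\sqrt n\ge\log(1/\delta)$. Constants in this proof may depend on the model and $\varepsilon$, but not on $\delta$, $\gamma$, $n$ or $\tau$.

*The acceptance probabilities are valid.* On $U_{\eta/4}$, Lemma 11(a) gives $1/2\le\psi_\tau\le1/\delta$. Part (b) gives $\psi_\tau\le2$ when $|\zeta|_\infty\le\log(1/\delta)$. So $\psi_\tau\le2e^{|\zeta|_\infty}$ in all cases.

The inequalities $\log(1+y)\le y$ and $e^y-1\le y+y^2$, the latter for $|y|\le1$, give $\Lambda_\tau^{b,\sigma}\ge e^{\sigma\zeta_b-1}$. Hence $\Lambda_\tau\ge e^{|\zeta|_\infty}/(2e|\mathcal B|)$, and $0<\alpha_\tau\le e/6<1/2$.

*The acceptance coin is cheap.* Lemma 11(c) and $\psi_\tau\ge1/2$ give $\|\nabla^j\log\psi_\tau\|\le Cn^{j/2}$ for $j=1,2,3$.

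The function $\log\Lambda_\tau^{b,\sigma}$ and its first three derivatives are $O(\sqrt n)$. Thus $\|\nabla^j\Lambda_\tau^{b,\sigma}\|\le Cn^{j/2}\Lambda_\tau^{b,\sigma}$, and averaging preserves this inequality. It follows that on $U_{\eta/4}$,
$$|\log\alpha_\tau|\le C\sqrt n,\qquad\|\nabla^j\log\alpha_\tau\|\le Cn^{j/2}.$$

Take a smooth cutoff $\chi:\Delta\to[0,1]$ that equals 1 on $Q_\Theta$ and is supported in the interior of $U_{\eta/4}$. The function $\frac12(2\alpha_\tau)^\chi$, read as $1/2$ where $\chi=0$, agrees with $\alpha_\tau$ on $Q_\Theta$. It satisfies Lemma 12 with $s=C\sqrt n$. So the coin costs $O(n)$ observations in expectation.

The logarithms of the tilted vectors $F^{b,\sigma}$ have derivatives bounded uniformly in $n$. The $n$ direct draws therefore also cost $O(n)$.

*The output is exact.* By the definition of $\psi_\tau$,
$$P_q(\tau)=(1-\delta)A_q(\tau)+\delta P_q(\tau)\psi_\tau(q).\tag{3}$$
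Summing over $\tau$ shows that $P_q\psi$ is a probability distribution. A round of Step 2 proposes $\tau$ with probability $P_q(\tau)\Lambda_\tau(q)$. It therefore accepts with total probability $1/(24|\mathcal B|)$, and the accepted type has law $P_q\psi$. By (3), the final type has law $P_q$. Step 3 turns this into $F(q)^{\otimes n}$.

*The cost is optimal.* Step 2 costs at most $Cn$ in expectation, by Wald's identity. In the draft, $N$ lies between $n\min r$ and $\lceil n\max r\rceil$. On this range, $\sup_t|\hat q_t-q|\to0$ in probability, uniformly in $q$. By continuity of $r$, the draft has $N/n\to r(q)$ in mean, uniformly in $q$. The total expected cost per output is at most
$$\frac{R_f(\theta)+2\varepsilon}{1-2\gamma}+C\delta+o(1).$$
The order of the choices makes the excess over $R_f(\theta)$ uniformly as small as desired. A diagonal choice of parameters finishes the proof, with direct draws used for small $n$. ∎

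### A.8 Proof for Lemma 10

Near a positive vector, $D(\mu\|q)=\frac12\|\mu-q\|_\mu^2+O(|\mu-q|^3)$. For each $\theta\in\Theta$ and a dense set of directions $v$, one of $\theta\pm tv$ lies in $\Theta$ for all small $t>0$. Letting $t\to0$ in the definition of $R_f$, and using continuity in $v$, gives
$$\|df_\theta(v)\|^2_{f_\theta}\le R_f(\theta)\,\|dQ_\theta(v)\|^2_{Q_\theta}\qquad\text{for all }v\ne0.\tag{4}$$

On a relatively compact neighborhood of $\Theta$, the entrywise square root $\theta\mapsto\sqrt{Q_\theta}$ is an embedding into $\mathbb R^{\mathcal A}$. For $\mu$ near $Q_\Theta$, let $\hat\theta(\mu)$ be the parameter of the point of this manifold nearest to $\sqrt\mu$. By the tubular neighborhood theorem, nearest-point projection is smooth, and its differential on the manifold is orthogonal projection. The square root turns the Fisher metric into a constant multiple of the Euclidean metric. Therefore, at $\mu=Q_\theta$,
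$$\|dQ_\theta(d\hat\theta(u))\|_{Q_\theta}\le\|u\|_{Q_\theta}.$$

Define $F(\mu)=f_{\hat\theta(\mu)}$ near $Q_\Theta$, and blend it into the uniform distribution with a smooth cutoff. By (4), its Jacobian at $Q_\theta$ satisfies
$$\|Ju\|^2_{f_\theta}\le R_f(\theta)\|u\|^2_{Q_\theta}.\tag{5}$$

For $\mu\ne q$ with $q$ positive, put $\Phi(\mu,q)=D(F(\mu)\|F(q))/D(\mu\|q)$. The numerator is $O(|\mu-q|^2)$, and the denominator is at least $|\mu-q|^2/2$ by Pinsker's inequality. So $\Phi$, and hence $R_f$, is bounded by some $B>0$.

Suppose $\mu\to Q_\theta$ and $q\to Q_{\theta'}$, with $\theta,\theta'\in\Theta$. Then $\limsup\Phi(\mu,q)\le R_f(\theta)$. This follows from continuity if $\theta'\ne\theta$, and from (5) if $\theta'=\theta$. By compactness, each $\theta$ has an $\eta_\theta>0$ such that
$$\Phi(\mu,q)\le R_f(\theta)+\varepsilon\quad\text{whenever }|\mu-Q_\theta|<\eta_\theta\text{ and }q\in U_{\eta_\theta}.$$
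The function $R_f$ is lower semicontinuous, since each ratio in its definition is continuous at $\theta$. So we may also require $R_f(\theta')\ge R_f(\theta)-\varepsilon$ whenever $Q_{\theta'}$ lies in this ball.

Cover $Q_\Theta$ by finitely many of these balls, and take $\eta$ small and below all their radii. Assign the constant $R_f(\theta)+\varepsilon$ to the ball centered at $Q_\theta$, and assign $B$ to the open set $\Delta\setminus Q_\Theta$. Combining these constants with a continuous partition of unity gives $r_0$. ∎

### A.9 Proof for Lemma 11

Constants may depend on $\varepsilon$ and $\gamma$ unless stated otherwise. Let $\varphi_V$ be the centered Gaussian density with covariance $V$. The eigenvalues of $V(\mu)$ are uniformly bounded above and away from zero. Comparing the normalizer of $k$ with an integral gives, uniformly in $\mu$ and $\tau$,
$$k(\tau\mid\mu)=(1+o(1))\,n^{-m/2}\varphi_{V(\mu)}(\sqrt n\,v)\,\mathbb 1\{|v|\le n^{-1/3}\}.\tag{6}$$

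**Step 1: Comparing exponents.** We claim there is $c>0$ such that, for large $n$, all $q\in U_{\eta/2}$, all $\mu\in\Delta$ and $|v|\le n^{-1/3}$,
$$D(\tau\|F(q))+c|\tau-F(q)|^2\le\tfrac12v^\top V(\mu)^{-1}v+(1-\tfrac\gamma2)\,r(\mu)D(\mu\|q).\tag{7}$$

Put $u=\mu-q$. First suppose $|u|\le\eta_0$, where $\eta_0<\eta/2$ is small. Define
$$E=\tfrac12v^\top V(\mu)^{-1}v+\tfrac12r(\mu)\|u\|_\mu^2,$$
which is of order $|u|^2+|v|^2$. For every $y$, Cauchy–Schwarz gives
$$\langle y,v+Ju\rangle^2\le2E\;y^\top\big(V(\mu)+J\Sigma(\mu)J^\top/r(\mu)\big)y=2E(1-\gamma)\,y^\top\Sigma(F(\mu))y.$$
Thus $\frac12\|v+Ju\|^2_{F(\mu)}\le(1-\gamma)E$.

Also $\tau-F(q)=v+Ju+O(|u|^2)$. The left side of (7) is therefore at most $(1-\gamma)E+O(cE+E^{3/2})$. The right side is at least $(1-\gamma/2)E-O(E^{3/2})$. So (7) holds when $c$ and $\eta_0$ are small and $n$ is large.

Now suppose $|u|>\eta_0$. Then $r(\mu)D(\mu\|q)$ is bounded below by a positive constant. By (1), the left side of (7) is at most $(1-2\gamma)r(\mu)D(\mu\|q)+O(n^{-1/3})+2c$. Decreasing $c$ proves (7).

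Types in the support of $k$ stay away from the boundary of the simplex. For them, Stirling's formula gives $P_q(\tau)\ge C^{-1}n^{-m/2}e^{-nD(\tau\|F(q))}$. Combine this with (6), (7) and the stopping rule $n\,r(\hat q_N)\le N$:
$$\frac{k(\tau\mid\hat q_N)}{P_q(\tau)}\le C\exp\!\Big((1-\tfrac\gamma2)\,N D(\hat q_N\|q)-c|\zeta|^2\Big).\tag{8}$$

**Step 2: An exponential moment.** For each $\beta\in(0,1)$,
$$\mathbb E_q\exp\big(\beta N D(\hat q_N\|q)\big)\le C_\beta.\tag{9}$$

For a fixed time $t$ we follow the chain-rule reduction of [24]. On two letters, Chernoff's bound gives $\mathbb P(tD(\hat q_t\|q)\ge y)\le2e^{-y}$. Hence $\mathbb Ee^{\beta tD(\hat q_t\|q)}\le(1+\beta)/(1-\beta)$. On more letters, condition on the count of the first letter and use the chain rule for $D$. Induction gives the bound $((1+\beta)/(1-\beta))^{|\mathcal A|-1}$.

Choose $\xi>1$ with $\beta\xi^2<1$. On a window $t_0\le t\le\xi t_0$,
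$$e^{\beta tD(\hat q_t\|q)}\le M_t:=e^{\beta\xi t_0D(\hat q_t\|q)}.$$
The process $M_t$ is a convex function of the reverse martingale $\hat q_t$. Doob's $L^\xi$ inequality bounds $\mathbb E\sup_{t\ge t_0}M_t$ by $\frac{\xi}{\xi-1}\|M_{t_0}\|_\xi$. This is bounded by the fixed-time estimate with $\beta\xi^2$ in place of $\beta$. A bounded number of windows cover the range of $N$, which proves (9).

**Step 3: Bounding derivatives.** The function $\rho_\tau(q)$ is a finite sum over stopped observation strings. A string of length $N$ and type $\mu$ contributes a nonnegative constant times $e^{\phi(q)}$, where
$$\phi(q)=N\sum_{a\in\mathcal A}\mu_a\log q_a-n\sum_{b\in\mathcal B}\tau_b\log F_b(q).$$
Since $q$ and $F(q)$ each sum to one, $|\nabla\phi|\le Cn(|\mu-q|+|\tau-F(q)|)$. The derivatives of orders 2 to 4 are $O(n)$. By the chain rule, for $0\le j\le4$,
$$\|\nabla^j\rho_\tau(q)\|\le Cn^{j/2}\,\mathbb E_q\!\left[\frac{k(\tau\mid\hat q_N)}{P_q(\tau)}\big(1+\sqrt n\,|\hat q_N-q|+|\zeta|\big)^j\right].$$
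By Pinsker's inequality and $N\ge n\min r$, the polynomial factor is at most $C\exp\big(\frac\gamma4ND(\hat q_N\|q)+\frac c2|\zeta|^2\big)$. Now (8) and (9) give
$$\|\nabla^j\rho_\tau(q)\|\le Cn^{j/2}e^{-c|\zeta|^2/2}\qquad(0\le j\le4,\ q\in U_{\eta/2}).\tag{10}$$

**Step 4: The local limit.** Let $q_n\to q$ in $U_{\eta/2}$, and let $\sqrt n(\tau_n-F(q_n))\to\zeta$. Under $q_n$, the types $\hat q_t$ converge to $q$ in probability, uniformly over the range of $N$. Hence $N/n\to r(q)$. The functional central limit theorem for bounded triangular arrays then gives
$$\sqrt n(\hat q_N-q_n)\Rightarrow W\sim\mathcal N\big(0,\Sigma(q)/r(q)\big).$$
The map $V$ is continuous near $q$, and the densities in (6) are uniformly bounded. With $J$ evaluated at $q$,
$$n^{m/2}A_{q_n}(\tau_n)\to\mathbb E\,\varphi_{V(q)}(\zeta-JW)=\varphi_{(1-\gamma)\Sigma(F(q))}(\zeta).$$
Stirling's formula gives $n^{m/2}P_{q_n}(\tau_n)\to\varphi_{\Sigma(F(q))}(\zeta)$. Therefore
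$$\rho_{\tau_n}(q_n)\to g(\zeta):=(1-\gamma)^{-m/2}\exp\!\Big(-\frac{\gamma\,\|\zeta\|^2_{F(q)}}{2(1-\gamma)}\Big).\tag{11}$$

**Step 5: Choosing $\gamma$.** With constants depending only on $F$,
$$1-O(\gamma|\zeta|^2)\le g(\zeta)\le1+O(\gamma).$$
The derivatives of $h\mapsto g(\zeta-Jh)$ of orders 1 to 3 are $O(\sqrt\gamma)$, uniformly in $\zeta$, again with constants depending only on $F$. Choose $\gamma$ small enough that $g<1+\delta/2$, that $g>1-\delta$ on $|\zeta|_\infty\le\log(1/\delta)$, and that these derivatives have norm below $\delta$.

Suppose one of (a)–(c) fails for infinitely many $n$, at $(q_n,\tau_n)$. Pass to a subsequence on which $q_n$ converges and $\zeta_n$ either converges or tends to infinity in norm.

If $|\zeta_n|\to\infty$, then (10) gives (a) and (c) for large $n$, and (b) is vacuous.

If $\zeta_n\to\zeta$, consider $h\mapsto\rho_{\tau_n}(q_n+h/\sqrt n)$ on the unit ball. These functions converge pointwise to $g(\zeta-Jh)$ by (11), and are bounded in $C^4$ by (10). By Arzelà–Ascoli they converge in $C^3$. The strict inequalities above then give (a)–(c) for large $n$.

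Both cases contradict the supposed failure. ∎

### A.10 Proof for Lemma 12

For a large constant $C_0$ and $i\ge0$, set
$$t_i=2^i\lceil C_0s^2\rceil,\qquad B_i=2\alpha(\hat q_{2t_i})-\alpha(\hat q_{t_i}),\qquad \omega_i=(1-2^{-3/2})\,2^{-3i/2}.$$
Choose $i$ with probability $\omega_i$ and draw $4t_i$ observations, of type $\mu$. Compute
$$W=\mathbb E\big[B_0+(B_{i+1}-B_i)/\omega_i\ \big|\ \hat q_{4t_i}=\mu\big].$$
This is an average over orderings of the sample, so it does not involve $q$. We show that $W\in[0,1]$.

The hypothesis gives $\|\nabla^j\alpha\|\le Cs^j\alpha$ and $\alpha(\mu+u)\le\alpha(\mu)e^{s|u|}$. The remainder of the second-order Taylor expansion at $\mu$ is therefore at most $C\alpha(\mu)s^3|u|^3e^{s|u|}$.

Given $\mu$, and for $t_0\le t\le4t_i$, the vector $u=\hat q_t-\mu$ has mean zero and covariance
$$\frac{4t_i-t}{t(4t_i-1)}\,\Sigma(\mu).$$
Hoeffding's inequality for sampling without replacement [25] gives $\mathbb P(|u_a|\ge y\mid\mu)\le2e^{-2ty^2}$. As $t\ge s^2$, the conditional mean of the absolute remainder is at most $C\alpha(\mu)(s/\sqrt t)^3$.

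Now $B_{i+1}-B_i=2\alpha(\mu)-3\alpha(\hat q_{2t_i})+\alpha(\hat q_{t_i})$. Its constant terms cancel, and its linear terms have mean zero. Its quadratic terms cancel in mean, because the covariance at $t_i$ is three times that at $2t_i$. Thus
$$\big|\mathbb E[B_{i+1}-B_i\mid\mu]\big|\le C\alpha(\mu)\,C_0^{-3/2}\,2^{-3i/2}.$$
The same expansion gives $|\mathbb E[B_0\mid\mu]-\alpha(\mu)|\le C\alpha(\mu)/C_0$. For large $C_0$, it follows that $0\le W\le2\alpha(\mu)\le1$.

Output heads with probability $W$. By telescoping and the law of large numbers, $\mathbb EW=\lim_i\mathbb EB_i=\alpha(q)$. The expected number of observations is $\sum_i4\omega_it_i=O(s^2)$. ∎

### A.11 Proof for Theorem 13

**Converse.** The entropy bound is stated in [12]. For the other bound, let $M_t$ count the outputs produced from $t$ inputs, and take $0<r<R_f(p)$. Stopping at the $n$-th output defines an exact sampler. For $n\ge t/r$, Theorem 9 gives $\mathbb P_p(M_t\ge n)\le3e^{-cn}$. Summing yields $\mathbb E_pM_t\le t/r+O(1)$. Let $r\uparrow R_f(p)$.

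**Achievability.** We remove the auxiliary randomness from Algorithm 1 using two classical facts.

- A known discrete distribution of entropy $H$ can be sampled exactly with at most $H+2$ fair bits in expectation [19].
- A uniform variable on $M$ points yields a bit string of random length $L\le\log_2M$, uniform given $L$, with $\mathbb EL\ge\log_2M-O(1)$ [18].

Apply the second fact to a block of $\ell$ inputs, given its type. This yields $\ell H(p)-O(\log\ell)$ fair bits on average.

Steps 1 and 2 of the algorithm use $O(\log n+\delta n)$ fair bits in expectation, with a constant independent of $\delta$. Indeed, there are polynomially many types, and each call to Lemma 12 makes two random choices of bounded entropy. Produce these bits from fresh inputs by von Neumann's method [10], at constant expected cost per bit.

Step 3 samples uniformly from the $M_\tau$ sequences of type $\tau$. The number $B$ of bits it uses is always at least $\log_2M_\tau$, and has conditional mean at most $\log_2M_\tau+2$. So $B/n\to H(f(p))$ in mean.

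If the draft was used, we recycle its observations. Given $(N,\hat q_N,\tau)$, the stopped string $\mathbf a$ is uniform on the set $\Omega$ of stopped strings with that length and type. Moreover,
$$\log_2|\Omega|=-\log_2\mathbb P_p(\mathbf a)+\log_2\mathbb P_p(N,\hat q_N).$$
The first term, divided by $n$, tends to $r(p)H(p)$ in mean. The second has mean absolute value $O(\log n)$, since $(N,\hat q_N)$ takes polynomially many values. The second fact thus supplies $L$ bits, uniform given $L$ and $\tau$, with $L/n\to r(p)H(p)$ in mean.

Feed these bits to Step 3, followed by bits extracted from fresh blocks of length $\ell$. The resulting stream consists of independent fair bits and is independent of $\tau$, so the output remains exact. By Wald's identity, the fresh blocks use at most
$$\frac{\mathbb E(B-L)^++\ell}{H(p)-O(\ell^{-1}\log\ell)}$$
inputs in expectation. If the draft was not used, take $L=0$. That case contributes $O(\delta n)$.

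As $n\to\infty$ and then $\ell\to\infty$, the expected cost per output is at most
$$r(p)+\frac{\big(H(f(p))-r(p)H(p)\big)^+}{H(p)}+O(\delta)=\max\Big\{r(p),\frac{H(f(p))}{H(p)}\Big\}+O(\delta).$$
All limits are uniform in $p$. Choosing $\varepsilon$, $\delta$ and $\gamma$ small, in that order, makes this exceed $\max\{R_f(p),H(f(p))/H(p)\}$ by as little as desired.

Finally, repeat the sampler on successive portions of the input. The outputs are independent $f(p)$-coins, and the elementary renewal theorem gives the rate $n/\mathbb E_pN$, where $N$ now counts all inputs of one run. ∎
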